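# A Short Convergence Proof for Tabular Minimax-SARSA

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax-SARSA learner updates its action values from the moves that it and its opponent actually make. Banerjee, Sen and Peng (2001) showed that in a finite discounted Markov game these values converge with probability 1 to the minimax-Q values. They assume bounded rewards, Robbins–Monro learning rates at every table entry, a learner that is minimax in the limit, and an opponent that is greedy in the limit. Their argument is an outlined reduction to a general theorem on asynchronous stochastic approximation. We give a short and complete proof from one deterministic lemma on real sequences and the convergence theorem for square-integrable martingales. It shows that the upper limit $L$ of the error satisfies $L\le\gamma L$, where $\gamma<1$ is the discount factor. If only the greediness assumption is dropped, half of the same argument shows that the minimax-Q values remain an asymptotic lower bound.

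## 1 Introduction

Markov games [Shapley, 1953] are the standard model for reinforcement learning against an adversary. In this model the minimax-Q rule [Littman, 1994] backs up the value of the matrix game at the next state, and is known to converge [Szepesvári and Littman, 1999]. Its on-policy counterpart, minimax-SARSA, backs up the single entry selected by the next pair of actions. Banerjee, Sen and Peng [2001] introduced this rule, and its convergence is their Theorem 1.

Their proof compares the rule with minimax-Q, bounds the discrepancy in two cases, and invokes Lemma 1 of Singh et al. [2000]. Most of the work lies inside that lemma. It extends a theorem of Jaakkola, Jordan and Singh [1994], whose proof uses Dvoretzky's theorem and a rescaling argument. Later work on minimax learning relies on the same lemma [Shreyas and Vijesh, 2024].

There are other routes to results of this kind. The most direct one we know that applies here compares the error with auxiliary processes and inducts over shrinking bounds [Tsitsiklis, 1994; Bertsekas and Tsitsiklis, 1996]. It is still in use [Chang and Bansal, 2026]. For Q-learning, Regehr and Ayoub [2021] give an elementary proof from the Robbins–Monro theorem and the action-replay process of Watkins and Dayan [1992]. Belomestny et al. [2026] start, as we do, from a convergent martingale series, and then estimate product-weighted sums of the noise.

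In this paper we prove the minimax-SARSA theorem directly. Adding the tail of the noise series to a table entry turns its update into a noiseless average. The upper limit of such an average is at most the upper limit of its targets, and this gives $L\le\gamma L$ in one step.

The individual devices are classical. Shifting an iterate by a tail sum is the perturbed-state technique of stochastic approximation [Kushner and Yin, 2003; Delyon et al., 1999]. Our Lemma 1 is a statement of Kronecker–Toeplitz type, with a close relative in [Xu, 2002]. Centering the transition noise at the fixed point follows Szepesvári and Littman [1999]. Bounding Q-values by convexity and passing to upper limits in a contraction are both standard. Our contribution is to combine these into a proof that needs no stochastic approximation theorem.

## 2 Minimax values and on-policy play

**Definition 1** *A finite discounted Markov game consists of finite sets $S$, $A$, $O$ of states, learner actions and opponent actions, a transition function $T:X\to PD(S)$, an expected reward $R:X\to\mathbb R$ for the learner, and a discount factor $\gamma\in[0,1)$. Here $X=S\times A\times O$, and $PD(\cdot)$ is the set of probability distributions on a set.*

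For a table $Q:X\to\mathbb R$, write $\|Q\|=\max_x|Q(x)|$, and write $Q(s)$ for the matrix $Q(s,\cdot,\cdot)$. The value of a matrix $M$ is
$$\operatorname{val}M=\max_{\pi\in PD(A)}\ \min_{o\in O}\ (\pi^TM)_o .$$
It is monotone in $M$, and adding a constant to every entry adds that constant to the value. Hence
$$\operatorname{val}M-\operatorname{val}M'\le\max_{a,o}\,\bigl(M(a,o)-M'(a,o)\bigr).\tag{1}$$

**Definition 2** *The minimax-Q values are the solution $Q^*$ of*
$$Q^*(x)=R(x)+\gamma\sum_{s}T(x,s)\,v^*(s),\qquad v^*(s)=\operatorname{val}Q^*(s).\tag{2}$$

By (1) the right side is a $\gamma$-contraction in $Q^*$, so there is exactly one solution.

At time $t$ the state and actions are $x_t=(s_t,a_t,o_t)$. The learner receives $r_t$, the game moves to $s_{t+1}$, and the players choose $a_{t+1}$ and $o_{t+1}$ simultaneously. Let $\mathcal F_t$ be the history through the choice of $x_t$. Let $\mathcal G_t$ be the history just before the next actions are drawn, which includes $r_t$ and $s_{t+1}$. Thus $\mathcal F_t\subseteq\mathcal G_t\subseteq\mathcal F_{t+1}$, and
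$$E[r_t\mid\mathcal F_t]=R(x_t),\qquad P(s_{t+1}=s\mid\mathcal F_t)=T(x_t,s).$$
Given $\mathcal G_t$, the actions $a_{t+1}$ and $o_{t+1}$ are independent, with distributions $\pi_t$ and $\sigma_t$. These distributions may depend on the whole history.

The learner holds an $\mathcal F_t$-measurable table $Q_t$. According to this table, the value of the next state, the payoff guaranteed by $\pi_t$, and the expected payoff are
$$v_t=\operatorname{val}Q_t(s_{t+1}),\qquad g_t=\min_o\bigl(\pi_t^TQ_t(s_{t+1})\bigr)_o,\qquad p_t=\pi_t^TQ_t(s_{t+1})\,\sigma_t .$$
We always have $g_t\le v_t$ and $g_t\le p_t$.

**Definition 3** *The learner is minimax in the limit if $v_t-g_t\to0$ with probability 1 (w.p.1). The opponent is greedy in the limit if $\limsup_t\,(p_t-v_t)\le0$ w.p.1.*

Banerjee et al. describe these conditions informally, and Section 4 checks that their versions are covered. Their scheme, called MLIE, also requires infinite exploration. That requirement is contained in the learning-rate condition (5) below.

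## 3 Simplifying the convergence proof

### 3.1 Averaging a single entry

The one probabilistic limit theorem that we use is the following [Williams, 1991, §12.13].

**Martingale convergence.** *Let $\xi_t$ be square-integrable and $\mathcal F_{t+1}$-measurable, with $E[\xi_t\mid\mathcal F_t]=0$. If $\sum_tE[\xi_t^2\mid\mathcal F_t]<\infty$ w.p.1, then $\sum_t\xi_t$ converges w.p.1.*

Our lemma is deterministic.

**Lemma 1** *Let real sequences satisfy*
$$y_{t+1}=(1-\alpha_t)y_t+\alpha_t(h_t+w_t),$$
*where $0\le\alpha_t\le1$, $\sum_t\alpha_t=\infty$, and $\sum_t\alpha_tw_t$ converges. Then $\limsup_ty_t\le\limsup_th_t$.*

**Proof:** Put $e_t=\sum_{k\ge t}\alpha_kw_k$ and $u_t=y_t+e_t$. Then $e_t\to0$ and $e_{t+1}=e_t-\alpha_tw_t$, so
$$u_{t+1}=(1-\alpha_t)u_t+\alpha_t(h_t+e_t).$$
Given a real number $c>\limsup_th_t$, choose $N$ such that $h_t+e_t\le c$ for all $t\ge N$. For these $t$ we have $u_{t+1}-c\le(1-\alpha_t)(u_t-c)$, and therefore
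$$u_t-c\le(u_N-c)\prod_{k=N}^{t-1}(1-\alpha_k).\tag{3}$$
The product tends to $0$ because $\sum_k\alpha_k=\infty$. Hence $\limsup_ty_t=\limsup_tu_t\le c$. [QED]

### 3.2 Convergence of minimax-SARSA

Starting from any fixed table $Q_0$, minimax-SARSA sets
$$Q_{t+1}(x)=(1-\alpha_t(x))\,Q_t(x)+\alpha_t(x)\,[\,r_t+\gamma Q_t(x_{t+1})\,].\tag{4}$$
The learning rate $\alpha_t(x)\in[0,1]$ is $\mathcal F_t$-measurable and is zero unless $x=x_t$. The Robbins–Monro condition is
$$\sum_t\alpha_t(x)=\infty,\qquad\sum_t\alpha_t(x)^2<\infty\qquad\text{w.p.1, for every }x\in X.\tag{5}$$

**Theorem 1** [Banerjee et al., 2001] *In a finite discounted Markov game, suppose that the rewards are bounded, the learning rates satisfy (5), the learner is minimax in the limit, and the opponent is greedy in the limit. Then the tables (4) converge to $Q^*$ w.p.1.*

**Proof:** Choose a constant $B\ge\max(\|Q_0\|,\|Q^*\|)$ with $|r_t|\le(1-\gamma)B$ for all $t$. If $\|Q_t\|\le B$, then (4) averages two numbers in $[-B,B]$. So $\|Q_t\|\le B$ for all $t$. Put
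$$\Delta_t=Q_t-Q^*,\qquad L=\limsup_t\|\Delta_t\|\le2B.$$
Since $\alpha_t(x)=0$ for $x\ne x_t$, subtracting $Q^*(x)$ from (4) gives
$$\Delta_{t+1}(x)=(1-\alpha_t(x))\,\Delta_t(x)+\alpha_t(x)\,(h_t+w_t),\tag{6}$$
where
$$h_t=\gamma\,[\,p_t-v^*(s_{t+1})\,],$$
$$w_t=[\,r_t+\gamma v^*(s_{t+1})-Q^*(x_t)\,]+\gamma\,[\,Q_t(x_{t+1})-p_t\,].$$

The first bracket in $w_t$ has mean zero given $\mathcal F_t$, by (2). The second has mean zero given $\mathcal G_t$, by the definition of $p_t$, and hence also given $\mathcal F_t$. Moreover $w_t$ is $\mathcal F_{t+1}$-measurable and $|w_t|\le4B$. By (5) and martingale convergence, $\sum_t\alpha_t(x)w_t$ converges w.p.1 for every $x$. Fix a sample path on which these series converge and on which (5) and the limits in Definition 3 hold.

Since $p_t\ge g_t$, those two limits give $p_t-v_t\to0$. By (1), $|v_t-v^*(s_{t+1})|\le\|\Delta_t\|$. Thus $\limsup_t|h_t|\le\gamma L$. Lemma 1, applied to (6) and to its negative, yields
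$$\limsup_t|\Delta_t(x)|\le\gamma L\qquad\text{for every }x.$$
As $X$ is finite, $L\le\gamma L$. Hence $L=0$. [QED]

The original hypothesis mentions finite variance as well as bounded rewards. If it is read as bounding only the conditional means and variances, the same tail shift supplies the bound on $Q_t$. By martingale convergence, $e_t(x)=\sum_{k\ge t}\alpha_k(x)(r_k-R(x_k))$ exists and tends to $0$ w.p.1. The tables $Q_t+e_t$ obey (4) with $r_t$ replaced by
$$R(x_t)+e_t(x_t)-\gamma e_t(x_{t+1}),$$
which is bounded on almost every path. The averaging argument then gives $\sup_t\|Q_t\|<\infty$ w.p.1. Each $Q_t$ is square-integrable by induction, and $E[w_t^2\mid\mathcal F_t]\le C(1+\|Q_t\|^2)$ for a constant $C$. So the noise series still converge, and the last paragraph of the proof applies unchanged.

### 3.3 Comparison with the standard argument

A fair benchmark is the method of Tsitsiklis [1994], specialized to bounded rewards so that it too gets bounded iterates for free. That method needs the same estimates on $h_t$ and $w_t$. It then continues as follows.

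1. Define an auxiliary recursion driven by the noise alone, and prove by a supermartingale argument that it tends to zero.
2. Extend this conclusion to copies of the recursion restarted at later times.
3. Assuming an eventual error bound $D_k$, define a noiseless comparison recursion, and sandwich the error by induction on time.
4. Choose slack constants, extract a smaller eventual bound $D_{k+1}$, and induct on $k$.

In our proof the identity for $u_{t+1}$ replaces steps 1 and 2, and the single estimate (3) replaces step 3. Step 4 disappears, because $L$ is already the infimum of all eventual bounds. The on-policy bias $p_t-v_t$ needs no separate treatment, since a vanishing term does not affect an upper limit. The comparison with minimax-Q and the case analysis of the original proof are also unnecessary.

## 4 Greedy Play in a Competitive Domain

We now check that Definition 3 loses none of the original theorem. The bound $\|Q_t\|\le B$ holds for all strategies, so it may be used here.

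**The learner.** An $\epsilon$-minimax learner plays a maximin strategy of $Q_t(s_{t+1})$ with probability at least $1-\epsilon_t$, where $\epsilon_t\to0$. Then $0\le v_t-g_t\le2B\epsilon_t\to0$.

**The opponent.** Each of the following implies $\limsup_t(p_t-v_t)\le0$.

- The opponent asymptotically best-responds to the learner's mixed strategy, so that $p_t-g_t\to0$. This suffices because $g_t\le v_t$.
- The opponent is asymptotically minimax for the current table, so that $\max_a(Q_t(s_{t+1})\sigma_t)_a\le v_t+o(1)$. The left side is at least $p_t$.
- The gap $d_t=Q_t(x_{t+1})-\min_oQ_t(s_{t+1},a_{t+1},o)$, used in Case 1 of the original proof, satisfies $E[d_t\mid\mathcal G_t]\to0$. An average of minima is at most the minimum of the averages, so $E[d_t\mid\mathcal G_t]\ge p_t-g_t\ge(p_t-v_t)^+$.

Three further readings need only small adjustments.

*Gaps that vanish in conditional mean.* Suppose only that $E[v_t-g_t\mid\mathcal F_t]$ and $E[(p_t-v_t)^+\mid\mathcal F_t]$ tend to $0$ w.p.1. The latter holds, for example, if $E[d_t\mid\mathcal F_t]\to0$. Then $E[\,|p_t-v_t|\mid\mathcal F_t]\to0$. In (6), replace $h_t$ by $E[h_t\mid\mathcal F_t]$ and move the bounded, mean-zero difference into $w_t$. Again $\limsup_t|h_t|\le\gamma L$, and the proof concludes as before.

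*An opponent that becomes optimal in the true game.* If $\max_a(Q^*(s_{t+1})\sigma_t)_a\le v^*(s_{t+1})+o(1)$, then $h_t\le\gamma\|\Delta_t\|+o(1)$ directly. This upper bound was the only use of greediness.

*An opponent with its own table.* Suppose the opponent maintains $Q'_t$ by (4), with rewards $-r_t$ and the same learning rates. Then $Z_t=Q_t+Q'_t$ obeys (4) with zero rewards and is bounded. Lemma 1, with zero noise and both signs, gives $\limsup_t\|Z_t\|\le\gamma\limsup_t\|Z_t\|$, so $Z_t\to0$. In the limit, maximizing $Q'_t$ is therefore the same as minimizing $Q_t$.

## 5 Security Levels in a General-sum Domain

The opponent's rewards play no part in Theorem 1, but in a general-sum game it may have no reason to minimize the learner's payoff. One half of the proof survives without that assumption. Condition (5) still requires every joint action to be tried infinitely often in every state.

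**Theorem 2** *In a finite discounted Markov game, suppose that the rewards are bounded, the learning rates satisfy (5), and the learner is minimax in the limit. Then w.p.1 the tables (4) satisfy $\liminf_tQ_t(x)\ge Q^*(x)$ for every $x$.*

**Proof:** The bound on $Q_t$, equation (6) and the convergence of the noise series did not use greediness. Put $m_t=\max_x(-\Delta_t(x))$ and $\ell=\limsup_tm_t$, which is finite. By $p_t\ge g_t$ and (1),
$$-h_t\le\gamma\,[\,v^*(s_{t+1})-v_t\,]+\gamma\,(v_t-g_t)\le\gamma m_t+o(1).$$
Lemma 1, applied to the negative of (6) for each $x$, gives $\ell\le\gamma\ell$. Hence $\ell\le0$. [QED]

## 6 Conclusion and Future work

Under the hypotheses of Banerjee et al., the convergence of tabular minimax-SARSA follows from martingale convergence and one elementary lemma on averages. The assumption on the learner bounds the limiting values from below, and the assumption on the opponent bounds them from above. The proof gives no rate of convergence and does not treat eligibility traces. A natural next question is whether it extends to the minimax-Q($\lambda$) rule that those authors studied experimentally.
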